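# Exact Recovery Thresholds for Dynamic Tensor Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor samples are often clustered on the premise that their means have low CP rank, with factors that are both sparse and smooth. The guarantee of Sun and Li for this model needs a warm start, nearly orthogonal factors, and a squared separation that grows linearly with the sample size. In this article we determine how much separation is needed under Gaussian noise. We give a polynomial-time method that recovers the clusters exactly, without initialization or incoherence. For bounded rank and well-conditioned clusters, its requirement consists of three terms. The first is optimal including its constant. The second is optimal up to a logarithmic factor. The third is matched, up to logarithmic factors, by a lower bound for low-degree polynomials. We also find the minimax rate for sparse and fused CP factors, and attain it in polynomial time under a signal condition. Exact clustering turns out to be possible in regimes where the factors cannot be estimated consistently.

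## 1 Introduction

Many studies record a whole array for each subject or time point. Brain imaging yields region by region by time arrays of connectivity, and longitudinal genomics yields gene by tissue by time arrays of expression. Such arrays are much larger than the number of samples, so grouping them relies on structure in the group means. Sun and Li (2019), called SL below, model the means by a low-rank CP decomposition whose factors are sparse and *fused*, that is, of small total variation. Their main results bound the error of a structured factorization and deduce exact recovery of the clusters under Gaussian noise. They assume a warm start and nearly orthogonal factors. With $N$ samples and $s_j$-sparse factors in mode $j$, their hypotheses also force the distance $\Delta$ between cluster means to satisfy $\Delta^2\gg N\prod_j s_j$; see Section 4.2. This requirement worsens as samples are added, and smoothness does not relax it.

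Three lines of work bear on the problem. The first concerns Gaussian mixtures. Sharp cutoffs for exact recovery are known for unstructured means (Ndaoud, 2022; Chen and Yang, 2021). Algorithms and computational barriers are known for sparse means (Löffler et al., 2022; Even et al., 2025) and low-rank matrix means (Lyu and Xia, 2022). Kaddouri and Ndaoud (2026) treat two unstructured means with Markov labels. The second line concerns tensor factorization with dense factors (Zhang and Xia, 2018; Tang et al., 2025) or sparse factors (Zhang and Han, 2019; Choo and d'Orsi, 2021; Luo and Zhang, 2022). The third incorporates smoothness, through generalized lasso penalties (Madrid-Padilla and Scott, 2017) or one functional mode (Han et al., 2024). To our knowledge, none of these determines the estimation rate or the clustering threshold for factors that are both sparse and fused.

This article addresses both questions. A mode of dimension $d$, sparsity $s$ and total variation $f$ enters the clustering problem through
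$$\kappa(d,s,f)=\min\big\{s,\ f\sqrt s,\ \sqrt d,\ (f^2d)^{1/3}\big\}.\tag{1}$$
Suppose the labels switch at most $J$ times along the sample index, so that $J=N-1$ allows any labeling. First, when a condition number of the mixture is bounded, we show that exact recovery is possible in polynomial time above the level
$$\Delta^2\approx\big(\sqrt{2\log N}+\sqrt{2\log J}\big)^2+\frac{\max_j\kappa(Nd_j,s_j,f_j)}{N}+\frac{\sqrt J\,\prod_j\kappa(d_j,s_j,f_j)}{N},\tag{2}$$
where the last two terms are up to logarithmic factors. Second, we prove a lower bound for each term. The first two hold for all procedures, and the third holds for low-degree polynomials. Third, we obtain the minimax rate for the factors, with no logarithmic gap and no bias from their correlation.

Several of our tools are borrowed.

- Wavelet thresholding for bounded variation is due to Donoho and Johnstone (1998). Treating coarse coefficients jointly and fine coefficients individually comes from nonparametric testing (Lepski and Spokoiny, 1999), where the last term of (1) corresponds to a detection rate.
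- Screening before a spectral step follows Johnstone and Lu (2009) and Zhang and Han (2019). Gaussian splitting is used as in Choo and d'Orsi (2021).
- We decompose a small core by Jennrich's method (Leurgans et al., 1993; Bhaskara et al., 2014), and contract with dual vectors as in Han and Zhang (2023).
- Pooling neighboring samples follows Zhang and Weinberger (2022), and the last clustering step is a jump-penalized fit (Boysen et al., 2009). The first term of (2) has the form of the variable selection boundary of Butucea et al. (2018).

The main new device is a weighted norm of the Haar coefficients. It is multiplicative over modes and of order at most $\sqrt\kappa$ on each factor. It controls both the signal lost by screening and the noise that survives it.

Section 2 sets up the model, Section 3 describes the algorithms, and Section 4 states the guarantees and lower bounds. All proofs are in the Supplementary Materials.

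## 2 Model

### 2.1 Tensor mixtures with a CP structure

We observe $\mathcal X_i=\mathcal M_{z_i}+\mathcal E_i\in\mathbb R^{d_1\times\cdots\times d_m}$ for $i=1,\dots,N$. The labels $z_i\in\{1,\dots,K\}$ are fixed and unknown, $K\ge2$, and the noise entries are independent $N(0,1)$. Stacking the samples along a mode of dimension $d_{m+1}=N$ gives
$$\mathcal T=\mathcal T^*+\mathcal E,\qquad \mathcal T^*=\sum_{r=1}^R w_r^*\,\beta^*_{1,r}\circ\cdots\circ\beta^*_{m+1,r},\tag{3}$$
with $w_r^*>0$ and unit vectors $\beta^*_{j,r}$. The separation is $\Delta=\min_{a\ne b}\|\mathcal M_a-\mathcal M_b\|_F$.

Let $\mathrm{sw}(z)=\#\{i:z_i\ne z_{i+1}\}$. We are given an integer $J\le N-1$ with $\mathrm{sw}(z)\le J$, and a lower bound $N_0$ on the cluster sizes. The contiguous, equal clusters of SL have $J=K-1$ and $N_0=N/K$. The condition number of the mixture is
$$\Gamma=\max\Big\{R,\ \frac N{N_0},\ \frac{(\sum_r w_r^*)^2}{N\Delta^2}\Big\}.$$

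### 2.2 Sparse and fused factors

Write $\mathrm{TV}(\beta)=\sum_i|\beta_{i+1}-\beta_i|$. For integers $1\le s\le d$ and $f\ge s^{-1/2}$, let
$$\Theta(d,s,f)=\{\beta\in\mathbb R^d:\ \|\beta\|_2=1,\ \|\beta\|_0\le s,\ \mathrm{TV}(\beta)\le f\}.$$
The restriction on $f$ can always be met by enlarging the class. The choice $s=d$, $f=2\sqrt d$ imposes no constraint.

**Assumption 1.** $\beta^*_{j,r}\in\Theta(d_j,s_j,f_j)$ for all $j$ and $r$.

We use the quantities
$$k_j=\min(s_j,f_j\sqrt{s_j}),\qquad \kappa_j=\kappa(d_j,s_j,f_j),\qquad \kappa'_j=\kappa(Nd_j,s_j,f_j),$$
$$\ell_j=\log(ed_j/s_j),\qquad L=\log\Big(e\prod_{j=1}^{m+1}d_j\Big).$$
They satisfy $1\le\kappa_j\le\kappa_j'\le k_j\le s_j$. We drop the index $j$ when only one mode is involved.

The order $m$ is fixed, $N\to\infty$, and all other parameters may depend on $N$ unless declared fixed. We write $a\succ b$ if $b/a\to0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. We set $\mathrm{Norm}(v)=v/\|v\|$ and $\mathrm{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$.

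## 3 Estimation

### 3.1 Basic operators

*Splitting.* Let $p_1,\dots,p_5>0$ sum to one. Draw four independent standard Gaussian tensors. Apply to the list formed by $\mathcal T$ and these tensors an orthogonal $5\times5$ matrix whose first column is $(\sqrt{p_i})_i$. This gives independent *copies* $\mathcal T^{(i)}=\sqrt{p_i}\,\mathcal T^*+\mathcal E^{(i)}$ with standard Gaussian noise.

*Padding.* Before using the Haar basis in a mode, we extend that mode by pure noise until its dimension is a power of two. A factor extended by zeros has total variation at most $f+|\beta_d|\le2f+d^{-1/2}\le3f$. Hence $k$, $\kappa$, $\kappa'$ and $\ell$ change only by constant factors, and we keep the same symbols. The value of $L$ is left unchanged.

*Haar basis.* It consists of the constant unit vector and, for each dyadic interval $I$ of length $h\in\{2,4,\dots,d\}$, the vector $\phi_I$ equal to $h^{-1/2}$ on the left half of $I$ and $-h^{-1/2}$ on the right half. For $v\ge1$, put $\kappa=\kappa(vd,s,f)$. The *coarse set* $\mathcal K(v)$ is empty if $\kappa=k$. Otherwise it consists of the constant vector and all $\phi_I$ with $|I|>vd/\kappa^2$.

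*Denoising.* Let $\mathrm{soft}_\tau(y)=\mathrm{sign}(y)(|y|-\tau)_+$. For a scale $\omega>0$, put $q=(k^2\omega^2/\ell)^{1/3}$. If $q\ge s$, the operator $\mathrm{Den}_\omega$ soft-thresholds each coordinate at $\sqrt{2\ell}$. If $q<s$, it keeps the constant Haar coefficient and soft-thresholds the coefficients with $|I|=h$ at
$$\tau_h=\big\{2\ell+4\log_+\big(s/(qh)\big)\big\}^{1/2}.$$

### 3.2 Structured factorization

Both of our procedures start by estimating subspaces for all modes except the hardest one.

**Algorithm 1 (screened subspaces).** The input is two independent copies with the same mean.

1. Express both copies in the Haar basis of every mode. Partition the basis of mode $j$ into $\mathcal K_j(1)$, if it is nonempty, and singletons. A *cell* is a product of one part from each mode.
2. Keep a cell with $P$ entries if the sum of squares of the first copy over it exceeds $P+20L\sqrt P$. Set the second copy to zero outside the kept cells.
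3. Let $j^*$ maximize $\kappa_j$ over $j\le m+1$. For $j\ne j^*$, let $Y_j$ be the mode-$j$ unfolding of the screened second copy. Form $G_j$ from $Y_jY_j^\top$ by subtracting from each diagonal entry the number of kept positions in that row of $Y_j$.
4. Return $G_j$ and the matrix $\widehat U_j$ of eigenvectors for its $\min(R,d_j)$ largest eigenvalues, in the original coordinates.

The next algorithm handles the remaining mode, separates the components, and denoises each one.

**Algorithm 2 (factorization, $m\ge2$).** Split $\mathcal T$ with all $p_i=1/5$.

1. Run Algorithm 1 on copies 1 and 2. Put $\widehat w=\|G_j\|^{1/2}$ for the first $j\ne j^*$.
2. Multiply copy 3 by $\widehat U_j^\top$ in every mode $j\ne j^*$, and apply $\mathrm{Den}_{\widehat w}$ to each mode-$j^*$ fiber. Let $\widehat U_{j^*}$ hold the $R$ leading left singular vectors of the resulting $d_{j^*}\times R^m$ matrix.
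3. Multiply copy 4 by $\widehat U_j^\top$ in every mode to get a core $\mathcal C$. For $x\in\mathbb R^{R^{m-1}}$, let $M_x$ be the $R\times R$ matrix obtained by contracting modes $3,\dots,m+1$ of $\mathcal C$ with $x$. Draw independent standard Gaussian $x,y$, and let $\widehat A_1$ hold unit eigenvectors of $M_xM_y^{-1}$.
4. Contract mode 1 of $\mathcal C$ with row $r$ of $\widehat A_1^{-1}$. For $j\ge2$, take the leading left singular vector of the mode-$j$ unfolding of the result as column $r$ of $\widehat A_j$.
5. Put $u_{j,r}=\mathrm{Norm}(\widehat U_j\widehat A_j^{-\top}e_r)$. Return $\widehat\beta_{j,r}=\mathrm{Norm}\big(\mathrm{Den}_{\widehat w}(\mathcal T^{(5)}\times_{i\ne j}u_{i,r})\big)$, with any padded coordinates removed.

If a step is undefined, for example because an eigenvalue is not real, the output is an arbitrary set of unit vectors.

### 3.3 Clustering

The clustering procedure does not separate the CP components. It finds a small subspace in which the cluster means remain far apart.

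**Algorithm 3 (clustering).** Given $\eta\in(0,1/4]$, split $\mathcal T$ with $p=(\eta/3,\eta/3,\eta/3,\eta,1-2\eta)$.

1. Cut $\{1,\dots,N\}$ into $N'$ consecutive blocks of length $\max\{1,\lfloor N_0/(4J)\rfloor\}$, the last possibly shorter. Let $\Phi\in\mathbb R^{N\times N'}$ hold their normalized indicators. *Pool* copies 1 to 3 by multiplying the last mode by $\Phi^\top$.
2. Run Algorithm 1 on pooled copies 1 and 2, with no constraint on the last mode and with the original $L$.
3. If $j^*=m+1$, let $\widehat S$ be the tensor product of the column spaces of $\widehat U_1,\dots,\widehat U_m$. Otherwise, multiply pooled copy 3 by $\widehat U_j^\top$ in every mode $j\ne j^*$. In each mode-$j^*$ fiber, keep the Haar coefficients in $\mathcal K_{j^*}(N)$ and soft-threshold the others at $2\sqrt L$. Multiply back by the $\widehat U_j$ to get $\widehat{\mathcal P}$, and let $\widehat S$ be the span of its slices along the last mode. In both cases $\dim\widehat S\le R^m$.
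4. Project the slices of $\mathcal T^{(4)}/\sqrt\eta$ onto $\widehat S$, and put $\rho=\eta\sqrt{\log N}$. Call a projected point *dense* if at least $N^{1-\eta^3/5}$ of the points lie within $2\rho$ of it. Greedily select a maximal set $\{\widehat\nu_a\}$ of dense points with pairwise distances above $6\rho$.
5. Let $y_i$ be the projection onto $\widehat S$ of slice $i$ of $\mathcal T^{(5)}/\sqrt{1-2\eta}$. Return a minimizer $\widehat z$ of
$$\frac12\sum_{i=1}^N\|y_i-\widehat\nu_{z'_i}\|^2+\lambda\,\mathrm{sw}(z'),\qquad\lambda=\frac12\log\frac NJ.\tag{4}$$

Dynamic programming solves (4), so all three algorithms run in polynomial time. Algorithm 3 needs neither $K$ nor $\Delta$.

## 4 Theory

### 4.1 Theory for the factorization

Estimating individual factors requires them to be identifiable. Let $B_j=(\beta^*_{j,1},\dots,\beta^*_{j,R})$, and let $w_{\min}$ and $w_{\max}$ be the extreme weights.

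**Assumption 2.** For a fixed $\gamma\in(0,1]$, each $B_j$ has $R$ singular values in $[\gamma,1/\gamma]$, and $w_{\max}\le w_{\min}/\gamma$.

Let $\xi$ be the largest absolute inner product between two factors of the same mode. Assumption 2 of SL forces $\xi(R-1)\le1/16$, and their Theorem 4 bounds $w_{\max}/w_{\min}$. By Gershgorin's theorem, those conditions imply ours. Define
$$\psi_j(w)=\min\Big\{\Big(\frac{k_j\ell_j}{w^2}\Big)^{2/3},\ \frac{s_j\ell_j}{w^2}\Big\}.$$

**Theorem 1.** *Let $m\ge2$. There is an exponent $a_m$, depending only on $m$, with the following property. Suppose that (3) satisfies Assumptions 1 and 2, and that*
$$w_{\min}^2\succ R^{a_m}\Big(L\prod_{j=1}^{m+1}\kappa_j+\max_{j\le m+1}k_j\ell_j\Big).\tag{5}$$
*Then there are events $\Omega$ with $\mathbb P(\Omega)\to1$ such that, after one relabeling of the components, Algorithm 2 satisfies*
$$\mathbb E\big[1_\Omega\,\mathrm{dist}^2(\widehat\beta_{j,r},\beta^*_{j,r})\big]\le C\,\psi_j(w_{\min})\quad\text{for all }j,r,$$
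*where $C$ depends only on $m$ and $\gamma$.*

Under Gaussian noise and a warm start, Corollary 3 of SL gives a squared error of order $\xi^4(R-1)^2+L\prod_js_j/w_{\min}^2$. Theorem 1 removes the warm start and the first term. It replaces the second term by a quantity that involves mode $j$ alone. For bounded rank, Zhang and Han (2019) estimate sparse subspaces at the rate $s_j\log d_j/w_{\min}^2$, under a condition that includes $w_{\min}^2\gtrsim L\prod_js_j$. Fusion can improve both their rate and their condition by polynomial factors.

### 4.2 Theory for the clustering

Our main result does not use Assumption 2. The factors may be collinear, and the decomposition (3) need not be unique.

**Theorem 2.** *Let $m\ge1$. Suppose that Assumption 1 holds and*
$$N\Delta^2\succ\Gamma^{m+11}L\Big(\max_{j\le m}\kappa_j'+\sqrt J\prod_{j=1}^m\kappa_j\Big).\tag{6}$$

*(i) Suppose also that $R^m=o(\log N)$, $N_0=N^{1-o(1)}$, and, for a fixed $\epsilon\in(0,1)$,*
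$$\Delta\ge(1+\epsilon)\big(\sqrt{2\log N}+\sqrt{2\log J}\big).\tag{7}$$
*Then Algorithm 3 with $\eta=\epsilon^2/2000$ returns the true partition with probability tending to one.*

*(ii) For arbitrary $R$ and $N_0$, suppose that $\Delta\ge6\rho_0$, where $\rho_0=R^{m/2}+2\sqrt{\log N}$. Take $\eta=1/4$, and join $i$ and $i'$ when $\|y_i-y_{i'}\|\le2\sqrt2\rho_0$. The connected components are the true clusters with probability tending to one.*

Theorem 2 covers every case in which Theorems 2 and 4 of SL give exact recovery. To see this, let $\mu_1,\dots,\mu_K$ be the rows of $B_{m+1}$ for their $K$ equal clusters. They assume
$$\min_{a\ne b}\|\mu_a-\mu_b\|>C_3K\sqrt{R/N},\qquad w_{\min}^2\succ \frac{N^2L}{K}\prod_{j\le m}s_j.$$
The columns of $B_{m+1}$ have unit norm, so $\sum_a\|\mu_a\|^2=RK/N$. Averaging over pairs gives $\min_{a\ne b}\|\mu_a-\mu_b\|^2\le4R/N$, and hence $K<2/C_3$. Also $R\le K$, since $B_{m+1}$ has full column rank. Their incoherence condition gives $\Delta\gtrsim w_{\min}/\sqrt N$. Thus $\Gamma=O(1)$ and
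$$\Delta^2\succ NL\prod_{j\le m}s_j.$$
This implies (7), and it exceeds the requirement (6) by a factor of order at least $N^{3/2}$.

Sparsity and fusion also gain more together than either does alone. Take $\Gamma=O(1)$, $d_j=d$, $s_j=\sqrt d$ and $f_j=1$. Sparsity alone gives $\kappa_j=d^{1/2}$, fusion alone gives $d^{1/3}$, and the two together give $d^{1/4}$. Ignoring logarithms, the requirements compare as follows.

| Approach | Sufficient $\Delta^2$ |
|---|---|
| SL, with a warm start | $Nd^{m/2}$ |
| Dense or sparse mixture theory on the vectorized samples | $1+d^{m/2}/\sqrt N$ |
| Theorem 2 | $1+d^{m/4}\sqrt J/N$ |

For $m=1$, $J=N-1$ and no fusion, (6) reduces to the known order $\Delta^2\gtrsim\min(s,\sqrt d)/\sqrt N$. The earlier results have better logarithmic factors in that special case.

### 4.3 Lower bounds

We first show that the rate in Theorem 1 cannot be improved.

**Theorem 3.** *Let $R=1$, $w_1^*=w$, $s_j\ge4$ and $f_j\sqrt{s_j}\ge4$. Fix the factors of all other modes at any known values. For a universal $c>0$,*
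$$\inf_{\widehat\beta}\ \sup_{\beta^*_{j,1}\in\Theta(d_j,s_j,f_j)}\mathbb P\big(\mathrm{dist}^2(\widehat\beta,\beta^*_{j,1})\ge c\min\{1,\psi_j(w)\}\big)\ge0.1.$$

For clustering, let $\mathcal H(\Delta)$ be the following class of models. There are two means $\pm(\Delta/2)\beta_1\circ\cdots\circ\beta_m$ with $\beta_j\in\Theta(d_j,s_j,f_j)$. Both clusters have size at least $N/4$, and $\mathrm{sw}(z)\le J$. These models have $R=1$ and $\Gamma=4$, so Theorem 2(i) applies to them whenever (6) and (7) hold.

**Theorem 4.** *Let $J\ge3$, and let $f_j\sqrt{s_j}\ge4$ for all $j\le m$.*

*(i) If $\Delta\le(1-\epsilon)(\sqrt{2\log N}+\sqrt{2\log J})$ for a fixed $\epsilon>0$, then every procedure has worst-case probability of exact recovery $o(1)$ over $\mathcal H(\Delta)$.*

*(ii) If $N\Delta^2=o(\max_{j\le m}\kappa'_j)$, then that probability is at most $1/2+o(1)$.*

*(iii) There are a prior on $\mathcal H(\Delta)$ and two fixed samples with the following property. Let $x=1$ if the two samples share a cluster, and $x=-1$ otherwise. Every polynomial $p$ of degree at most $D$ satisfies*
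$$\mathbb E\{p(\mathcal T)-x\}^2\ge2-e^\theta,\qquad\theta=\frac{8^m(D+1)^{m+3}N\Delta^2}{\sqrt J\prod_{j\le m}\kappa_j}.$$

The three parts match the three terms of (2). In part (iii), the zero polynomial has risk one. So polynomials of polylogarithmic degree are asymptotically useless once $\Delta^2$ is a suitable polylogarithmic factor below the third term. This is standard evidence of computational hardness, but it does not rule out all polynomial-time algorithms.

The first term of (2) ranges from $2\log N$ for bounded $J$ to the classical $8\log N$ for arbitrary labels. For Markov labels in low dimension, Kaddouri and Ndaoud (2026) find $8\log J$, with $J$ the expected number of switches. Our threshold is larger because a worst-case labeling can spend its switches on visits of length one.

Exact clustering can be strictly easier than factor estimation. Take $J=3$, $d_1=s_1=N^4$, $f_1=1$, other modes of bounded dimension, and $N\Delta^2=N^{7/4}$. Then $\kappa_1=N^{4/3}$, $\kappa_1'=N^{5/3}$ and $k_1=N^2$. Theorem 2 recovers every label over $\mathcal H(\Delta)$, while Theorem 3 excludes uniformly consistent estimation of the first factor.

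Our results assume Gaussian noise of known variance and known structural parameters. They do not replace the bounds of SL for an arbitrary error tensor. The powers of $R$ and $\Gamma$ and the numerical constants have not been optimized.

---

# Supplementary Materials

Constants $c,C>0$ may change from line to line. They depend only on $m$ and, where these appear, on $\gamma$ and $\eta$.

## S.1 Auxiliary lemmas

We use three published results.

**(F1)** (Laurent and Massart, 2000, Lemma 1.) For $x>0$, $\mathbb P(|\chi^2_P-P|>2\sqrt{Px}+2x)\le2e^{-x}$.

**(F2)** (Tropp, 2016, Theorem I.) Independent centered symmetric $d\times d$ random matrices $X_i$ satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|\le C\sqrt{\log(2d)}\,\Big\|\sum_i\mathbb EX_i^2\Big\|^{1/2}+C\log(2d)\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.$$

**(F3)** (Schramm and Wein, 2022, Theorem 2.2.) Let $Y=X+Z$, where $Z$ is a standard Gaussian vector independent of the bounded pair $(x,X)$, and $x$ is scalar. For multi-indices $\alpha$, define recursively
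$$c_\alpha=\mathbb E[xX^\alpha]-\sum_{\alpha'\le\alpha,\ \alpha'\ne\alpha}c_{\alpha'}\binom{\alpha}{\alpha'}\mathbb E[X^{\alpha-\alpha'}].$$
Every polynomial $p$ of degree at most $D$ satisfies $\mathbb E\{p(Y)-x\}^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}c_\alpha^2/\alpha!$.

Lemma 1 describes the Haar coefficients of a sparse and fused vector.

**Lemma 1.** *Let $d$ be a power of two, $\beta\in\Theta(d,s,f)$, and $b_I=\langle\beta,\phi_I\rangle$.*

*(i) $\sum_{|I|=h}|b_I|\le\min\{k\sqrt{h/s},\ \sqrt{s/h}\}$.*

*(ii) At most $s/h$ dyadic intervals of length $h$ lie inside the support of $\beta$. The others of that length satisfy $\sum|b_I|^{1/2}\le(2k)^{1/2}(s/h)^{1/4}$.*

*(iii) Let $v\ge1$ and $\kappa=\kappa(vd,s,f)$. Then $|\mathcal K(v)|\le2\kappa^2/v$, and the Haar coefficients outside $\mathcal K(v)$ have $\ell_1$ norm at most $C\sqrt\kappa$.*

*Proof.* Let $V_I$ be the variation of $\beta$ within $I$. Since $\|\beta\|_1\le\sqrt s$,
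$$\sum_{|I|=h}V_I\le\min(f,2\sqrt s)\le2k/\sqrt s.$$
Part (i) follows from $|b_I|\le\sqrt h\,V_I/2$ and $|b_I|\le h^{-1/2}\sum_{i\in I}|\beta_i|$.

The count in (ii) holds because the intervals are disjoint. If $\beta$ vanishes somewhere in $I$ and has $s_I$ nonzero entries there, then $|b_I|\le s_IV_I/\sqrt h$. The Cauchy–Schwarz inequality gives $\sum|b_I|^{1/2}\le h^{-1/4}(s\cdot2k/\sqrt s)^{1/2}$, as claimed.

For (iii), suppose first that $\kappa=k$. The bound in (i) equals $\sqrt k$ at $h=s/k$ and decays geometrically on both sides. So all coefficients together have $\ell_1$ norm at most $1+C\sqrt k$.

Suppose next that $\kappa<k$. If $\kappa^2=vd$, then $\mathcal K(v)$ is the whole basis and the claim holds. Otherwise $\kappa^3=f^2vd$. Since $\kappa^2<k^2\le f^2d$, we get $\kappa\ge v$, and thus $1\le vd/\kappa^2\le d$. Let $h_0$ be the largest power of two not exceeding $vd/\kappa^2$. Then $|\mathcal K(v)|=d/h_0\le2\kappa^2/v$. By (i), the remaining coefficients have $\ell_1$ norm at most $Cf\sqrt{h_0}\le Cf\sqrt{vd}/\kappa=C\sqrt\kappa$. ∎

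We also need two facts about soft thresholding:
$$|\mathrm{soft}_\tau(\mu+g)-\mu|\le\min(|\mu|,2\tau)+(|g|-\tau)_+,\qquad\mathbb E(|g|-\tau)_+^2\le e^{-\tau^2/2},\tag{S1}$$
the second for $g\sim N(0,1)$. For the first, $\mathrm{soft}_\tau(\mu+g)$ lies between $\mathrm{soft}_\tau(g)$ and $\mathrm{soft}_\tau(g)+\mu$, and it is also within $|g|+\tau$ of $\mu$. The second follows from $e^{-(\tau+u)^2/2}\le e^{-\tau^2/2}e^{-u^2/2}$ for $u\ge0$.

Lemma 2 bounds the risk of the denoiser.

**Lemma 2.** *Let $\theta=\sum_{r\le R}\alpha_r\beta_r$, with $\beta_r\in\Theta(d,s,f)$ and $|\alpha_r|\le C_0\omega$. Let $g\sim N(0,I_d)$. Then, with $C$ depending only on $C_0$,*
$$\mathbb E\|\mathrm{Den}_\omega(\theta+g)-\theta\|^2\le CR^2\{1+\omega^2\psi(\omega)\}.$$

*Proof.* Note that $\omega^2\psi(\omega)=\ell\min(q,s)$. We bound the squared contributions of the two terms in (S1), which we call bias and noise. The function $\min(|\mu|,2\tau)$ is subadditive, so it suffices to bound the bias for $R=1$.

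If $q\ge s$, the bias is at most $8\ell s$ and the noise is at most $de^{-\ell}\le s$.

Let $q<s$. The constant coefficient contributes 1. At length $h$, put $x=qh/s$. The noise at this length is at most $(d/h)e^{-\tau_h^2/2}\le q\min(x,1/x)$. For the bias we use $\omega k=q^{3/2}\ell^{1/2}$. If $x\le1$, Lemma 1(i) bounds it by
$$2\tau_hC_0\omega k\sqrt{h/s}\le Cq\sqrt{\ell x}\,\{\ell+\log(1/x)\}^{1/2}.$$
If $x>1$, Lemma 1(ii) and the inequality $\min(u,2\tau)^2\le(2\tau)^{3/2}u^{1/2}$ bound it by
$$8\ell s/h+C\ell^{3/4}(\omega k)^{1/2}(s/h)^{1/4}\le Cq\ell\,(x^{-1}+x^{-1/4}).$$
The values of $x$ form a geometric sequence with ratio 2, so all these terms sum to at most $Cq\ell$. ∎

Lemma 3 is the central estimate. It needs no eigengap.

**Lemma 3.** *Suppose the input of Algorithm 1 has at most $Ce^L$ entries. Suppose its mean $\mathcal T^*$ has the form (3), satisfies Assumption 1, and has $\sum_rw_r^*\le W$. Assume $\delta=(L\prod_{j\le m+1}\kappa_j)^{1/2}/W\le1$. Let $T_j$ be the mode-$j$ unfolding of $\mathcal T^*$, and let $\Pi_j=\widehat U_j\widehat U_j^\top$. Then, for $j\ne j^*$,*
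$$\|(I-\Pi_j)T_j\|^2\le2\|G_j-T_jT_j^\top\|=O_p(\sqrt\delta\,W^2).$$
*Consequently, $\|\mathcal T^*-\mathcal T^*\times_{j\ne j^*}\Pi_j\|_F=O_p(\sqrt R\,\delta^{1/4}W)$.*

*Proof.* We analyze the screening first and the Gram matrix second.

Step 1: For a cell $A$, let $P_A$ be its size and $e_A$ the Frobenius norm of $\mathcal T^*$ on it. The expression $H=\sum_AP_A^{1/4}e_A$ is a norm of $\mathcal T^*$. For a rank-one tensor it factorizes into one such sum per mode. By Lemma 1(iii) with $v=1$, the sum for mode $j$ is at most $(2\kappa_j^2)^{1/4}+C\sqrt{\kappa_j}$. Hence
$$\sqrt L\,H\le CW\Big(L\prod_j\kappa_j\Big)^{1/2}=C\delta W^2.$$

The sum of squares of the first copy over $A$, minus $P_A$, equals $Z_A=e_A^2+2e_Ag+(\chi^2_{P_A}-P_A)$, with $g\sim N(0,1)$. Apply (F1) with $x=2L$, the Gaussian tail bound at $2\sqrt L$, and $2e_A|g|\le e_A^2/2+2g^2$. With probability at least $1-Ce^{-L}$, all cells satisfy
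$$|Z_A-e_A^2|\le e_A^2/2+16L\sqrt{P_A}.$$
Condition on a first copy with this property. Kept cells then have $e_A^2\ge L\sqrt{P_A}$, and discarded cells have $e_A^2\le72L\sqrt{P_A}$. With $Q=\sum_{\text{kept}}\sqrt{P_A}$, this gives
$$\sum_{\text{discarded}}e_A^2\le9\sqrt L\,H\le C\delta W^2,\qquad LQ\le\sqrt L\,H\le C\delta W^2.\tag{S2}$$

Step 2: Fix $j\ne j^*$ and write $Y_j=S+E$ for the screened signal and noise. Let $n_i$ be the number of kept positions in column $i$. Then $\sum_in_i=\sum_{\text{kept}}P_A\le Q^2$. There are at most $Q$ kept cells, and at most one of them meets a given column in more than one position. So $n_i\le\bar n:=Q+2\kappa_j^2$. Since $\kappa_j^2\le\kappa_j\kappa_{j^*}\le\prod_i\kappa_i$, (S2) gives $L\bar n\le C\delta W^2$. Now
$$G_j-T_jT_j^\top=(SS^\top-T_jT_j^\top)+(SE^\top+ES^\top)+(EE^\top-\mathbb EEE^\top).$$
The first term has norm at most $2\|T_j\|_F\|T_j-S\|_F\le C\sqrt\delta\,W^2$, by (S2). For the second, with $S_i$ and $E_i$ denoting columns,
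$$\mathbb E\|SE^\top\|_F^2=\sum_in_i\|S_i\|^2\le\bar nW^2\le C\delta W^4.$$

The third term is $\sum_iX_i$, where $X_i=E_iE_i^\top-\Sigma_i$ and $\Sigma_i$ is a coordinate projection of rank $n_i$. We have $\mathbb EX_i^2=(n_i+1)\Sigma_i$, so $\|\sum_i\mathbb EX_i^2\|\le2Q^2$. Moreover,
$$\max_i\|X_i\|\le\bar n+\Big\{\sum_i(\|E_i\|^2-n_i)^2\Big\}^{1/2},$$
and the sum in braces has mean $2\sum_in_i\le2Q^2$. By (F2), the third term has expected norm at most $CL\bar n\le C\delta W^2$. This proves the bound on $G_j$.

Finally, $T_j$ has rank at most $R$. For a unit vector $u$ orthogonal to $\widehat U_j$, Weyl's inequality gives
$$\|T_j^\top u\|^2\le\lambda_{R+1}(G_j)+\|G_j-T_jT_j^\top\|\le2\|G_j-T_jT_j^\top\|.$$
The last claim follows from $\|(I-\Pi_j)T_j\|_F\le\sqrt R\,\|(I-\Pi_j)T_j\|$ by telescoping over the modes. ∎

Lemma 4 supplies the factors used in Theorem 4.

**Lemma 4.** *Let $f\sqrt s\ge4$, $v\ge1$ and $\kappa=\kappa(vd,s,f)$. Put $t=\max(1,\lfloor\kappa/4\rfloor)\ge\kappa/8$ and $M=\lceil t/v\rceil$. There are orthonormal vectors $\varphi_{g,i}\in\mathbb R^d$, for $g\le t$ and $i\le M$, such that $t^{-1/2}\sum_{g\le t}\pm\varphi_{g,i_g}\in\Theta(d,s,f)$ for all signs and all indices $i_g$.*

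*Proof.* Take normalized indicators of disjoint intervals of length $h=\lceil4t/f^2\rceil$. The total variation is at most $2\sqrt{t/h}\le f$. It remains to check that $th\le s$ and $tMh\le d$.

If $t=1$, then $M=1$ and $h\le\lceil s/4\rceil\le s$. Otherwise $t\le\kappa/4$. Using $\lceil x\rceil\le\max(1,2x)$, we get $th\le\max(t,8t^2/f^2)\le s$ and $2t^2h\le\max(2t^2,16t^3/f^2)\le vd$. Hence $tMh\le\max(th,2t^2h/v)\le d$. ∎

## S.2 Proof of Theorem 1

We absorb the factor $5^{-1/2}$ into the weights and write $w=w_{\min}$. The symbol $\Lambda$ denotes a positive quantity of order $O_p(R^b)$, where $b$ depends only on $m$ and may change from line to line. Only finitely many such bounds occur, so (5) gives $\Lambda/w=o_p(1)$ for all of them once $a_m$ is large. Step 1 shows that the projected factors are well conditioned. Step 2 shows that the vectors $u_{j,r}$ separate the components. Step 3 applies the denoiser.

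Step 1: A Khatri–Rao product is a column submatrix of a Kronecker product. By Assumption 2, therefore, $T_j=B_jF_j$, where all $R$ singular values of $F_j$ lie in $[cw,Cw]$. For $j\ne j^*$ and $a_m\ge8$, Lemma 3 with $W=Rw/\gamma$ gives $\|G_j-T_jT_j^\top\|=o_p(w^2)$ and $\|(I-\Pi_j)B_j\|=o_p(1)$. So, with probability tending to one, $cw\le\widehat w\le Cw$ and
$$A_j:=\widehat U_j^\top B_j\ \text{ has all singular values in }[\gamma/2,1/\gamma].\tag{S3}$$

Condition on this event. The matrix denoised in step 2 of Algorithm 2 is $B_{j^*}F$ plus standard Gaussian noise. Here $F$ has $R$ singular values in $[cw,Cw]$, and its entries are at most $w/\gamma$ in absolute value. By Lemma 2, the denoised matrix $\widehat Y$ satisfies
$$\|\widehat Y-B_{j^*}F\|_F^2\le\Lambda\{1+w^2(k_{j^*}\ell_{j^*}/w^2)^{2/3}\}=o_p(w^2)$$
for large $a_m$. Since $B_{j^*}F$ has rank $R$, we have $\|(I-\widehat U_{j^*}\widehat U_{j^*}^\top)B_{j^*}F\|\le2\|\widehat Y-B_{j^*}F\|$. Thus (S3) also holds for $j^*$ with probability tending to one.

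Step 2: Condition on the first three copies, and let $a_{j,r}$ be column $r$ of $A_j$. The noise in the core has $R^{m+1}$ standard Gaussian entries, so
$$\Big\|\mathcal C/w-\sum_r(w_r^*/w)\,a_{1,r}\circ\cdots\circ a_{m+1,r}\Big\|_F\le\Lambda/w.$$
Put $v_r=(w_r^*/w)\,a_{3,r}\otimes\cdots\otimes a_{m+1,r}$. The matrix $(v_1,\dots,v_R)$ has singular values in $[c,C]$. Since $\|x\|,\|y\|\le\Lambda$, the matrix $M_x/w$ is within $\Lambda/w$ of $A_1\mathrm{diag}(\langle x,v_r\rangle)A_2^\top$, and likewise for $y$.

The Gaussian density is bounded, so a union bound gives $\min_r|\langle y,v_r\rangle|\ge1/\Lambda$. Let $\theta_r=\langle x,v_r\rangle/\langle y,v_r\rangle$. Given $y$, the difference $\theta_r-\theta_{r'}$ for $r\ne r'$ is Gaussian with standard deviation at least $c/\|y\|$. So the $\theta_r$ are $1/\Lambda$-separated. Perturbing the inverse of $M_y$ gives
$$A_1^{-1}M_xM_y^{-1}A_1=\mathrm{diag}(\theta_r)+E,\qquad\|E\|\le\Lambda/w.$$

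With probability tending to one, the Gershgorin discs of this matrix are disjoint. Each then contains exactly one eigenvalue $\widehat\theta_r$, with $|\widehat\theta_r-\theta_r|\le\Lambda/w$. This eigenvalue is real because the matrix is real. Its unit eigenvector $u$ satisfies $(\widehat\theta_r-\theta_i)u_i=(Eu)_i$, so $\mathrm{dist}(u,e_r)\le\Lambda/w$. After relabeling, we obtain for $j=1$
$$\max_r\ \mathrm{dist}\big(\widehat A_je_r,\ \mathrm{Norm}(a_{j,r})\big)\le\Lambda/w.\tag{S4}$$

By (S3) and (S4), $\|\widehat A_1^{-1}\|\le C$, and $\widehat A_1^{-1}A_1$ is within $\Lambda/w$ of $\mathrm{diag}(\pm\|a_{1,r}\|)$. The contraction in step 4 of Algorithm 2, divided by $w$, is therefore within $\Lambda/w$ of
$$\pm(w_r^*/w)\|a_{1,r}\|\,a_{2,r}\circ\cdots\circ a_{m+1,r}.$$
This rank-one tensor has norm at least $c$. Perturbation of its leading singular vectors gives (S4) for all $j$, with the same labeling.

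Since $\langle u_{j,r},\beta^*_{j,r'}\rangle=(\widehat A_j^{-1}A_j)_{rr'}/\|\widehat A_j^{-\top}e_r\|$, and the denominator lies in $[1,C]$, we conclude that
$$|\langle u_{j,r},\beta^*_{j,r}\rangle|\ge c,\qquad|\langle u_{j,r},\beta^*_{j,r'}\rangle|\le\Lambda/w\quad(r'\ne r).$$

Step 3: The fifth copy is independent of the unit vectors $u_{i,r}$. Hence
$$\mathcal T^{(5)}\times_{i\ne j}u_{i,r}=\alpha\beta^*_{j,r}+b+g,$$
where $g\sim N(0,I_{d_j})$, $cw\le|\alpha|\le w/\gamma$, and $\|b\|\le(Rw/\gamma)(\Lambda/w)^m$. Because $m\ge2$, the last bound is $o_p(1)$.

Let $\Omega$ be the event that the preceding steps succeed and $\|b\|\le1$ for all $j,r$. It does not depend on the fifth copy. The map $\mathrm{Den}_{\widehat w}$ is 1-Lipschitz. On $\Omega$, Lemma 2 with $R=1$ therefore bounds the conditional mean squared error for $\alpha\beta^*_{j,r}$ by $C\{1+w^2\psi_j(w)\}$. This is at most $Cw^2\psi_j(w)$, since $w\ge1$. The inequality $\|\mathrm{Norm}(v)-\mathrm{Norm}(\theta)\|\le2\|v-\theta\|/\|\theta\|$ finishes the proof. ∎

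## S.3 Proof of Theorem 2

Let $\Delta_0$ be the right side of (7) in part (i), and $6\rho_0$ in part (ii). In both cases $\Delta_0\le\Delta$ and $\Delta_0\le C\Gamma^{m/2}\sqrt L$. Let $\nu_a$ be the projection of $\mathcal M_a$ onto $\widehat S$. Steps 1 and 2 prove that
$$\min_{a\ne b}\|\nu_a-\nu_b\|\ge\{1-o_p(1)\}\Delta_0.\tag{S5}$$
In those two steps we suppress the fixed factor $\sqrt{\eta/3}$ in the signal, which affects only constants in the error terms. Step 3 proves part (ii) and locates the projected means. Step 4 analyzes the fit (4).

Step 1: Let $\mathcal V\subset\mathbb R^N$ be the space of vectors that are constant on clusters. Every $v\in\mathcal V$ has $\|v\|_\infty^2\le\|v\|^2/N_0$, and is constant on all but at most $J$ blocks. If the block length $h$ exceeds one, then
$$\|(I-\Phi\Phi^\top)v\|^2\le Jh\|v\|^2/N_0\le\|v\|^2/4.$$
If $h=1$, the left side vanishes. So $\|\Phi^\top v\|\ge(\sqrt3/2)\|v\|$ on $\mathcal V$. Taking adjoints, each $v\in\mathcal V$ is the projection onto $\mathcal V$ of some $\Phi u$ with $\|u\|\le(2/\sqrt3)\|v\|$.

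Let $\mathcal P^*$ be the pooled signal. Fix $a\ne b$ and put $\mathcal D=\mathcal M_a-\mathcal M_b$. Take $v$ to be the averaging vector of cluster $a$ minus that of cluster $b$, so that $\|v\|^2\le2/N_0$. The last-mode fibers of $\mathcal T^*$ lie in $\mathcal V$. We thus obtain a deterministic $u$ with
$$\mathcal P^*\times_{m+1}u=\mathcal D,\qquad\|u\|\le2/\sqrt{N_0}.\tag{S6}$$

Put $W^2=\Gamma N\Delta^2$, so that $\sqrt{N_0}\,\Delta\ge W/\Gamma$. Pooling does not increase the weights, so they sum to at most $W$. The pooled last mode has dimension $N'\le9JN/N_0\le9\Gamma J$, and its value of $\kappa$ is at most $C\sqrt{\Gamma J}$. By (6), Lemma 3 applies with $\delta=o(\Gamma^{-6})$, and
$$\|\mathcal P^*-\mathcal P^*\times_{j\ne j^*}\Pi_j\|_F=o_p(W/\Gamma)=o_p(\sqrt{N_0}\,\Delta).\tag{S7}$$
If $j^*=m+1$, then (S6) and (S7) show that every $\mathcal D$ is within $o_p(\Delta)$ of $\widehat S$, uniformly over pairs. This proves (S5) in that case.

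Step 2: Let $j^*\le m$, write $\kappa'=\kappa'_{j^*}$, and condition on the first two copies. We have $\|\widehat U_j^\top\beta\|_1\le\sqrt R$ for unit vectors $\beta$. By Lemma 1(iii) with $v=N$, the signal coefficients subject to thresholding therefore have total $\ell_1$ norm at most $CWR^{m/2}\sqrt{\kappa'}$.

With probability tending to one, every noise coefficient is at most $2\sqrt L$ in absolute value. By (S1) and (6), the squared error of the thresholded coefficients is then at most
$$CWR^{m/2}\sqrt{\kappa'L}=o(W^2/\Gamma^2).$$
Together with (S7), this gives
$$\widehat{\mathcal P}=\mathcal P^*+\mathcal Z_1+\mathcal Z_2,\qquad\|\mathcal Z_1\|_F=o_p(\sqrt{N_0}\,\Delta).$$
Here $\mathcal Z_2$ is the noise in the coarse coefficients. Given the first two copies, it is a standard Gaussian tensor projected onto a subspace of dimension at most $2R^m\kappa'^2/N$.

The tensor $\mathcal Z_2$ may be larger than the signal, but it is nearly orthogonal to it. Indeed, $\langle\mathcal Z_2,\mathcal D\circ u\rangle/\|\mathcal D\|_F$ is a centered Gaussian variable with variance at most $4/N_0$. Its maximum absolute value over the at most $N^2$ pairs is $O_p(\sqrt{L/N_0})=o_p(\Delta)$. Hence $\widehat{\mathcal D}=\widehat{\mathcal P}\times_{m+1}u$, which lies in $\widehat S$, satisfies uniformly over pairs
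$$\langle\widehat{\mathcal D},\mathcal D\rangle\ge\{1-o_p(1)\}\|\mathcal D\|_F^2,\qquad\|\widehat{\mathcal D}\|_F\le\{1+o_p(1)\}\|\mathcal D\|_F+\zeta,$$
where $\zeta=2\|\mathcal Z_2\|_F/\sqrt{N_0}$. It follows that
$$\|\nu_a-\nu_b\|\ge\frac{\langle\widehat{\mathcal D},\mathcal D\rangle}{\|\widehat{\mathcal D}\|_F}\ge\frac{1-o_p(1)}{1/\Delta+\zeta/\Delta^2}.$$
By (6), $\zeta/\Delta^2=O_p\{\Gamma^{(m+1)/2}\kappa'/(N\Delta^2)\}=o_p(1/\Delta_0)$. Since $1/\Delta\le1/\Delta_0$, this proves (S5).

Step 3: From now on we condition on $\widehat S$, which is independent of copies 4 and 5. In part (ii), $y_i=\nu_{z_i}+\sqrt2g_i$, with $g_i$ standard Gaussian in $\widehat S$. Gaussian concentration gives $\max_i\|g_i\|\le\rho_0$ with probability at least $1-1/N$. Since $6>4\sqrt2$, (S5) then shows that two samples are joined exactly when they share a cluster. This proves part (ii).

For part (i), call a point in step 4 of Algorithm 3 *good* if it is within $\rho$ of its own projected mean. Since $\mathbb E\exp(\chi^2_P/4)=2^{P/2}$, a point fails to be good with probability at most
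$$2^{R^m/2}N^{-\eta^3/4}=N^{-\eta^3/4+o(1)}.$$
By Markov's inequality, with probability tending to one, fewer than $n_1=N^{1-\eta^3/5}$ points fail. For large $N$ we also have $N_0\ge2n_1$.

On this event, every cluster has good points, and all good points are dense. Every dense point is within $2\rho$ of a good point, and hence within $3\rho$ of some $\nu_a$. At most one selected point is within $3\rho$ of a given $\nu_a$. By maximality, each $\nu_a$ is within $7\rho$ of a selected point. By (S5), the projected means are more than $10\rho$ apart. So exactly $K$ points are selected, and after relabeling $\|\widehat\nu_a-\nu_a\|\le3\rho$.

Write $\alpha_N=\sqrt{2\log N}$ and $\alpha_J=\sqrt{2\log J}$. Since $6\rho\le\epsilon\alpha_N/4$, with probability tending to one,
$$\min_{a\ne b}\|\widehat\nu_a-\widehat\nu_b\|\ge(1+\epsilon/2)(\alpha_N+\alpha_J).\tag{S8}$$

Step 4: Condition also on copy 4. Then $y_i=\nu_{z_i}+\sigma g_i$ with $\sigma^{-2}=1-2\eta$.

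Suppose $\widehat z\ne z$, and let $I$ be a maximal interval on which they disagree at every index. Let $z'$ equal $\widehat z$ on $I$ and $z$ elsewhere. The sequences $\widehat z$ and $z$ agree at the neighbors of $I$. Correcting $\widehat z$ on $I$ cannot lower (4), so the objective at $z'$ is at most the objective at $z$. It therefore suffices to exclude this for every $z'$ that differs from $z$ exactly on an interval.

Fix such a $z'$, with an interval $I$ of length $t$. Put
$$v_i=\widehat\nu_{z'_i}-\widehat\nu_{z_i},\qquad x=\Big(\sum_{i\in I}\|v_i\|^2\Big)^{1/2},\qquad n=\mathrm{sw}(z')-\mathrm{sw}(z),\qquad\vartheta=\tfrac12-3\eta.$$
The objective at $z'$ minus that at $z$ equals $x^2/2-\sum_{i\in I}\langle y_i-\widehat\nu_{z_i},v_i\rangle+\lambda n$. By (S8), $|\langle\nu_{z_i}-\widehat\nu_{z_i},v_i\rangle|\le3\rho\|v_i\|\le3\eta\|v_i\|^2$. So the difference can be nonpositive only if
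$$\sigma G\ge\vartheta x+\lambda n/x,\qquad G=x^{-1}\sum_{i\in I}\langle g_i,v_i\rangle\sim N(0,1).\tag{S9}$$
We have $x\ge\sqrt t(1+\epsilon/2)(\alpha_N+\alpha_J)$, $4\lambda=\alpha_N^2-\alpha_J^2$, and $\vartheta(1+\epsilon/2)\ge1/2+\epsilon/8$. Therefore
$$\vartheta x-2\lambda t/x\ge\sqrt t\,(\alpha_J+\epsilon\alpha_N/8).\tag{S10}$$

Call $I$ *quiet* if it contains neither 1 nor $N$, and $z$ is constant on $I$ together with its two neighbors.

At most $J(t+1)+2\le4Jt$ intervals of length $t$ are not quiet. For these, $n\ge-(t+1)\ge-2t$. By (S10), the event (S9) has probability at most $J^{-(1-2\eta)}N^{-t\epsilon^2/128}$.

At most $N$ intervals of length $t$ are quiet. For these, $n\ge2$, and (S10) gives
$$(\vartheta x+2\lambda/x)^2=(\vartheta x-2\lambda/x)^2+8\vartheta\lambda\ge(1-6\eta)\alpha_N^2+t\epsilon^2\alpha_N^2/64.$$
So (S9) has probability at most $N^{-(1-8\eta)}N^{-t\epsilon^2/128}$.

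Each interval carries at most $K^t$ sequences $z'$. The total probability is thus at most
$$\sum_{t\ge1}5t\,K^tN^{8\eta-t\epsilon^2/128}.$$
This tends to zero, because $K\le N/N_0=N^{o(1)}$ and $8\eta=\epsilon^2/250$. ∎

## S.4 Proof of Theorem 3

Contracting with the known factors gives the sufficient statistic $w\beta+g$, where $g\sim N(0,I_d)$. We construct a family in $\Theta(d,s,f)$ and then show that its members are hard to distinguish.

Step 1: Put $q_*=(k^2w^2/\ell)^{1/3}$ and
$$q=\min\{\lfloor s/4\rfloor,\lceil q_*\rceil\},\quad h=\Big\lfloor\frac s{4q}\Big\rfloor,\quad M=\Big\lfloor\frac{2d}s\Big\rfloor,\quad\delta^2=\min\Big\{1,\frac{k^2}{144q^2},\frac{q\ell}{6w^2}\Big\}.$$
We have $\min(s/8,q_*)\le q\le\max(1,2q_*)$ and $k^2/q_*^2=q_*\ell/w^2=(k\ell/w^2)^{2/3}$. Hence $\delta^2\ge c\min\{1,\psi(w)\}$.

Let $\varphi_0$ be the normalized indicator of the first $\lfloor s/2\rfloor$ coordinates. Since $qMh\le d/2$, the remaining coordinates contain $qM$ disjoint intervals of length $h$. Denote their normalized indicators by $\varphi_{g,i}$, for $g\le q$ and $i\le M$. For $\pi\in\{1,\dots,M\}^q$, set
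$$\beta_\pi=\sqrt{1-\delta^2}\,\varphi_0+\delta q^{-1/2}\sum_{g\le q}\varphi_{g,\pi_g}.$$
This is an $s$-sparse unit vector. As $h\ge s/(8q)$, its total variation is at most $2/\sqrt s+6\delta q/\sqrt s\le f$.

Step 2: Draw $\pi$ uniformly. The groups $g$ are then independent. Recovering $\pi_g$ means identifying one of $M$ orthogonal signals of energy $a^2=w^2\delta^2/q$. Since $M\ge\max(2,d/s)$, we have $a^2\le\ell/6\le\frac12\log M$.

Let $p_i$ be the likelihood ratio of signal $i$ against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Any rule succeeds with probability at most
$$M^{-1}\mathbb E_0\max_ip_i\le M^{-1}\Big(\sum_i\mathbb E_0p_i^2\Big)^{1/2}=M^{-1/2}e^{a^2/2}\le2^{-1/4}<0.85.$$
So the fraction $F$ of wrongly decoded groups has mean at least $0.15$, and $\mathbb P(F\ge0.05)\ge0.1$.

Given $\widehat\beta$, decode $\widehat\pi$ by the nearest member of the family in $\mathrm{dist}$. The members are nonnegative, so $\mathrm{dist}^2(\beta_{\widehat\pi},\beta_\pi)=2\delta^2F$. The triangle inequality gives $\mathrm{dist}^2(\widehat\beta,\beta_\pi)\ge\delta^2F/2$, which proves the theorem. ∎

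## S.5 Proof of Theorem 4

We code the labels as $z_i=\pm1$ and write $w^2=N\Delta^2/4$. Each part uses its own prior on $\mathcal H(\Delta)$.

*Part (i).* Fix the factors. The data then reduce to $z_i\Delta/2+g_i$, with independent standard normal $g_i$. Put $q=\min\{\lfloor(J-1)/2\rfloor,\lfloor N/5\rfloor\}$, which is of order $J$. Give label $+1$ to the first $\lceil N/2\rceil$ samples and to a uniformly random $q$-subset $S$ of the others. For large $N$ these models lie in $\mathcal H(\Delta)$, and the partition determines $S$.

The Bayes rule for recovering $S$ selects the $q$ largest observations in the second half. It fails if
$$\Delta+\min_{i\in S}g_i<\max_{i>\lceil N/2\rceil,\ i\notin S}g_i.$$
The minimum is $-\sqrt{2\log J}+O_p(1)$ and the maximum is $\sqrt{2\log N}+O_p(1)$. So the rule fails with probability tending to one.

*Part (ii).* Let $j\le m$ maximize $\kappa_j'$, and fix the factors of the other modes. Draw $\beta_j$ from the family in Lemma 4 with $v=N$, using independent uniform signs and indices. Put $i_0=\lfloor N/2\rfloor$. Set $z_i=1$ for $i<i_0$ and $z_i=-1$ for $i>i_0$, and let $z_{i_0}$ be a uniform sign. We show that the two laws corresponding to $z_{i_0}=\pm1$ are asymptotically indistinguishable.

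A sufficient statistic consists of $(N-1)^{-1/2}\sum_{i\ne i_0}z_i\mathcal X_i$ and $\mathcal X_{i_0}$, contracted with the known factors and expanded in the $\varphi_{g,i}$. Given $z_{i_0}$, the $t$ groups are independent. Put $\theta=w^2/t\to0$, $b^2=\theta/N$ and $a^2=\theta-b^2$. In one group we observe $y,y'\in\mathbb R^M$, with likelihood ratio against pure noise
$$p_\pm=\frac{e^{-\theta/2}}M\sum_{i\le M}\cosh(ay_i\pm by_i')\ge e^{-\theta/2}.$$
The Gaussian moment generating function gives
$$\mathbb E_0p_\pm^2=1+\frac{\cosh(a^2+b^2)-1}M,\qquad\mathbb E_0p_+p_-=1+\frac{\cosh(a^2-b^2)-1}M.$$
For $\theta\le1$, the chi-square divergence within one group is therefore
$$\mathbb E_0\frac{(p_+-p_-)^2}{p_-}\le\frac{4e^{\theta/2}}M\sinh(a^2)\sinh(b^2)\le\frac{10\,\theta^2}{MN}.$$
Kullback–Leibler divergence is at most chi-square divergence, and it adds over groups. Since $t\le MN$, the total is at most $10\theta^2\to0$. By Pinsker's inequality, no rule finds $z_{i_0}$ with probability above $1/2+o(1)$.

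*Part (iii).* We define the prior, bound the coefficients in (F3), and then sum them.

Step 1: Draw the factors independently from the families in Lemma 4 with $v=1$, again with uniform signs and indices. Thus $\beta_j=t_j^{-1/2}\sum_{i\le t_j^2}\xi_{j,i}\varphi_{j,i}$, where the $\xi_{j,i}\in\{0,\pm1\}$ form $t_j$ groups of size $t_j$, with one nonzero entry in each group.

Cut the samples into $J'=\lfloor(J+1)/2\rfloor\ge2$ consecutive segments with lengths $2\le n_b\le2N/J'$. Draw independent uniform signs $\varepsilon_b$. Label the first $\lceil n_b/2\rceil$ samples of segment $b$ by $\varepsilon_b$, and the rest by $-\varepsilon_b$. There are at most $2J'-1\le J$ switches, and each cluster has at least $N/3$ samples. For the first samples of segments 1 and 2, the target is $x=\varepsilon_1\varepsilon_2$.

An orthogonal change of basis preserves both the noise and polynomial degrees. In a suitable product basis, the signal $X$ has coordinates
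$$w\sqrt{n_b/N}\,\varepsilon_b\prod_{j\le m}t_j^{-1/2}\xi_{j,i_j},$$
and all its other coordinates are zero.

Step 2: Let $\widetilde{\mathbb E}$ refer to the law in which all $\xi_{j,i}$ are instead independent, equal to $1$ and $-1$ with probability $1/(2t_j)$ each. Monomials $\mathfrak m,\mathfrak m'$ in $(\xi,\varepsilon)$ satisfy
$$0\le\mathbb E\mathfrak m\le\widetilde{\mathbb E}\mathfrak m,\qquad\widetilde{\mathbb E}\mathfrak m\cdot\widetilde{\mathbb E}\mathfrak m'\le\widetilde{\mathbb E}[\mathfrak m\mathfrak m'].$$
For the first, a monomial containing two variables of one group vanishes under the prior, and otherwise the two expectations agree. For the second, the left side vanishes unless all exponents are even, and that case follows coordinate by coordinate.

We claim that $|c_\alpha|\le(u+1)^u\,\widetilde{\mathbb E}[xX^\alpha]$ when $|\alpha|=u$. This is clear for $u=0$. For $u\ge1$, it follows by induction from the recursion in (F3), the two inequalities above, and
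$$1+\sum_{v<u}\binom uv(v+1)^v\le\sum_{v\le u}\binom uvu^v=(u+1)^u.$$

Step 3: Let $(x',X')$ be an independent copy under $\widetilde{\mathbb E}$. The multinomial theorem gives
$$\sum_{|\alpha|=u}\frac{(\widetilde{\mathbb E}[xX^\alpha])^2}{\alpha!}=\frac{\widetilde{\mathbb E}[xx'\langle X,X'\rangle^u]}{u!}\le\frac{w^{2u}}{u!}\prod_{j=0}^m\widetilde{\mathbb E}|O_j|^u,$$
where $O_0=\sum_b(n_b/N)\varepsilon_b\varepsilon_b'$ and $O_j=t_j^{-1}\sum_i\xi_{j,i}\xi'_{j,i}$ for $j\ge1$.

The variance of $O_0$ is at most $2/J'\le4/J$. Khintchine's inequality therefore gives $\widetilde{\mathbb E}|O_0|^u\le(2u/\sqrt J)^u$.

For $j\ge1$, $t_j|O_j|$ is bounded by a binomial variable with mean one. Its factorial moments are at most one, so its $u$th moment is at most the number of partitions of a $u$-element set, which is at most $u^u$. Hence $\widetilde{\mathbb E}|O_j|^u\le(8u/\kappa_j)^u$.

Since $c_0=\mathbb Ex=0$, these bounds give
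$$\sum_{|\alpha|\le D}\frac{c_\alpha^2}{\alpha!}\le\sum_{u=1}^D\frac1{u!}\Big\{\frac{2\cdot8^m(D+1)^{m+3}w^2}{\sqrt J\prod_{j\le m}\kappa_j}\Big\}^u\le e^\theta-1,$$
with $\theta$ as in the statement of part (iii). As $\mathbb Ex^2=1$, (F3) finishes the proof. ∎
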